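# RANDOMIZED METRIC MATCHING WITHIN A CONSTANT FACTOR, FROM RANKINGS AND FIRST CHOICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We are to match n agents to n items in an unknown metric space, and each agent ranks the items by distance. It is known that every rule using only these rankings, even a randomized one, can be off from the minimum cost by a factor Ω(log n). We show that this loss disappears if each item also names its nearest agent. There is then a lottery over perfect matchings whose expected cost is within an absolute constant factor of the minimum, in every metric consistent with the reports. In particular, randomized rules achieve a constant ratio when the two sides rank each other. The constant is large, and we give no polynomial time algorithm for finding the lottery.

## INTRODUCTION

Suppose that a cheap perfect matching is wanted between n agents and n items, and that distances can be compared but not measured. A *profile* consists of a ranking of the items by each agent, together with an agent f(b) named by each item b. A pseudometric d on the agents and items is *consistent* with the profile if

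- d(a,b) ≤ d(a,b′) whenever agent a ranks b before b′, and
- d(f(b),b) ≤ d(a,b) for every agent a and item b.

Throughout, a *matching* is a perfect matching of agents to items. Its cost is d(M), and the least possible cost is OPT(d). A *rule* assigns to each profile a lottery over matchings. Its worst case ratio, or *distortion*, is the least K such that E d(M) ≤ K·OPT(d) for all profiles and all consistent d.

The price of working with comparisons is already visible in the heuristics that Supowit, Plaisted and Reingold [11] analyzed for complete graphs. Those with logarithmic or constant ratio add or double distances. Those that only compare them, such as the hyper-greedy heuristic without bridges, lose a power of n. In the bipartite case the greedy heuristic can be run when both sides supply rankings. It gives a stable matching, and its ratio is Θ(n^{lg(3/2)}) [10], [6].

When only the agents report, Caragiannis et al. [4] obtained ratio n with a randomized rule. Anari, Charikar and Ramakrishnan [1] obtained O(n²) deterministically, and proved a lower bound Ω(log n) that also holds for randomized rules. A sublinear upper bound was given recently in [5]. Ratio 3 is possible if the positions of the items are known [2], or if the space is a line [7]. The latter paper also treats two-sided rankings on the line.

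Our main result, Theorem 2, is that **some randomized rule has ratio bounded by an absolute constant, in arbitrary metric spaces, given the agents' rankings and the items' first choices.** By the lower bound of [1], the reports of the items cannot be omitted.

The idea is to let item b borrow the ranking of f(b). This ranking is wrong by about d(f(b),b), and these errors sum to at most OPT(d). However, one wrong ranking can mislead us about many edges, and errors can compound from one scale to the next. The proof has three parts.

1. In a known metric, we find one matching that is nearly optimal for all concave costs, even costs that vary from place to place.
2. Given finitely many consistent metrics, we construct a reference metric in which they are nearly concave, on average.
3. We repair their optimal matchings where concavity fails. The minimax theorem then gives the lottery.

Several ingredients are borrowed. Moving agents to their favorite items comes from [2]. Our splitting of walks follows Frink's metrization argument [8], and its errors are controlled by a stopping time argument of John–Nirenberg type. Simultaneous constant factor approximation for concave costs was obtained for single-sink trees by Goel and Post [9]. Reducing a concave function to a sparse set of scales is a standard device of interpolation theory [3].

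We write A ≲ B if A ≤ CB for an absolute constant C, and A ≈ B if A ≲ B ≲ A. These constants never depend on the parameters Λ and Ω introduced below. Powers of two may have negative exponents.

## CONCAVE COSTS

In this section ρ is a known pseudometric on the set V of agents and items, and every agent is at positive distance from every item. Let ℓ_M(x) be the length of the edge of M at x. For Z ⊆ V, let Z^r be the set of points within distance r of Z. The *load* of M on Z at scale s is

L_s(M,Z) = Σ_{x∈Z} min(ℓ_M(x), s).

### The Sweep

Fix matchings M, N and a scale s. An edge is *short* if its length is less than s. Let T be the set of ends of the N-edges that are not short. On V∖T take the N-edges and the short M-edges, keeping two copies of any common edge. Each component is an alternating cycle, or an alternating path that begins and ends with N-edges.

For a set Q put μ = L_s(M,Q) and ν = L_s(N,Q), and call μ+ν its weight. A component of weight less than 8s is a *small block*. Cut every other component at M-edges into runs of weight in [8s, 20s), called *large blocks*. This is possible because the two ends of a short N-edge together weigh less than 4s. At most two M-edges leave a block, and its diameter is at most half its weight.

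A small block is *anchored* if a short M-edge leaves it. Such an edge must end in T. A block is *wasteful* if it is not anchored and μ ≥ 3ν. Let C be the union of the wasteful blocks.

The *sweep of M by N at scale s* is the following matching M′. On C it agrees with N. A point x ∉ C is matched to the next point outside C on the alternating walk x, M(x), N(M(x)), …. These walks are edge disjoint, so for every pseudometric δ,

δ(M′) ≤ δ(M) + 2δ(edges of N in C).  (1)

**Lemma 1:** For every Z,

(i) L_s(M′,Z) ≤ 9 L_s(N, Z^{10s}), and

(ii) L_s(M′,Z) + L_s(N, C∩Z) ≤ L_s(M, Z^{11s}).

**Proof:** The load of a point outside C can rise only if a short M-edge joins it to a wasteful block. That block is then large, and the rise is at most s. In particular, no point of a small block outside C gains load.

For (i), we bound the new load of each kind of block.

- A wasteful block has new load ν.
- Any other small unanchored block has new load at most μ < 3ν.
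- Any other large block has new load at most μ+2s ≤ μ+(μ+ν)/4 < 4ν.
- An anchored block has new load less than 8s. Charge it to a point of T to which it is joined by a short M-edge.

A point of T is charged at most once, has new load at most s, and has N-load s. Every point used to pay for Z lies in Z^{10s}. This proves (i).

For (ii), let Y ⊆ Z^{11s} be the union of Z and the wasteful blocks that meet Z^s. Each such block lowers the load on Y by at least μ−ν if it is small, and by at least μ−ν−2s if it is large. Both amounts are at least ν, because μ ≥ 3ν implies μ−2ν ≥ (μ+ν)/4. No other block raises the load on Y. QED Lemma 1

**Lemma 2:** There is a matching M such that L_s(M,Z) ≲ L_s(N, Z^{32s}) for every matching N, every Z, and every power of two s.

**Proof:** For each power of two s, let N_s minimize L_s(·,V). For all s exceeding the diameter, use the same N_s and put M^s = N_s. In general let M^s be the sweep of M^{2s} by N_s at scale s, and let C_s be its set C. The sweeps do nothing for very large or very small s. Let M be the final matching.

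Sweeping N_s by any N at scale s changes nothing, since otherwise Lemma 1(ii) with Z = V would contradict minimality. Two applications of Lemma 1(i) therefore give

L_s(M^s,Z) ≤ 81 L_s(N, Z^{20s}).  (2)

It remains to bound the effect of the later sweeps. For t < s, Lemma 1(ii) gives

L_t(M^t, Z^{s+11t}) + L_t(N_t, C_t∩Z^s) ≤ L_{2t}(M^{2t}, Z^{s+22t}).

These inequalities telescope to

Σ_{t<s} L_t(N_t, C_t∩Z^s) ≤ L_s(M^s, Z^{12s}).

Put ψ(x) = max(0, s−ρ(x,Z)) and δ(x,y) = min(ρ(x,y), ψ(x)+ψ(y)). Since ψ is 1-Lipschitz, δ is a pseudometric. It vanishes on pairs outside Z^s. Also L_s(M,Z) ≤ 2δ(M) and δ(M^s) ≤ L_s(M^s,Z^s).

By (1), the sweep at scale t adds at most 2L_t(N_t, C_t∩Z^s) to the δ-cost. Hence L_s(M,Z) ≤ 6L_s(M^s, Z^{12s}). Now apply (2). QED Lemma 2

### Gauges

A *gauge* is a bounded function φ(x,t) ≥ 0, for x ∈ V and t ≥ 0, with the following properties. As a function of t it is continuous, nondecreasing, and zero exactly at 0. The quotient φ(x,t)/t is nonincreasing in t. Finally,

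φ(x,t) ≤ φ(y, t+ρ(x,y)).  (3)

**Theorem 1:** The matching M of Lemma 2 satisfies

Σ_x φ(x,ℓ_M(x)) ≲ Σ_x φ(x,ℓ_N(x))

for every gauge φ and every matching N.

**Proof:** For a positive value c attained by φ, and for λ > 0, put

τ_c(x) = min{t : φ(x,t) ≥ c},

θ_λ(x) = max{t−ρ(x,z) : z ∈ V, φ(z,t) ≥ λt}.

Both are 1-Lipschitz in x, the first by (3).

We assign a *type* (λ,R) to each x. Write ℓ = ℓ_M(x). Choose a power of two c₀ with c₀ ≤ φ(x,ℓ) < 2c₀, and put τ = τ_{c₀}(x) ≤ ℓ. Choose a power of two λ with λ ≤ c₀/τ < 2λ, and put θ = θ_λ(x) ≥ τ.

If (z,t′) attains θ, then t′ ≥ max(θ, ρ(x,z)), so (3) gives φ(x,2t′) ≥ λt′. Since φ(x,t)/t is nonincreasing,

λt/2 ≤ φ(x,t) ≤ 2λt  for τ ≤ t ≤ θ.

Let c ≥ c₀ be the largest power of two not exceeding φ(x,θ), and put R = c/λ. Since τ_c(x) lies in [τ,θ], we obtain

R/2 ≤ τ_{λR}(x) ≤ 2R,  R/2 ≤ θ_λ(x) ≤ 4R,  φ(x,ℓ) ≤ 4λ min(ℓ,R).

Let Z be the set of points of a given type. Lemma 2 with s = R/128 gives L_R(M,Z) ≲ L_R(N,Z^{R/4}). It therefore suffices to show that for each y, with ℓ′ = ℓ_N(y),

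Σ λ min(ℓ′,R) ≲ φ(y,ℓ′),  (4)

where the sum is over the types having a point within R/4 of y.

For such a type, τ_{λR}(y) lies in [R/4, 9R/4] and θ_λ(y) lies in [R/4, 17R/4]. Thus each value of λR occurs at most four times, and each value of λ at most five times. Moreover φ(y,9R/4) ≥ λR, so every term of (4) is at most (9/4)φ(y,ℓ′). Each term equals λR or λℓ′. The terms of either kind are therefore dominated by a geometric series, and (4) follows. QED Theorem 1

## A REFERENCE METRIC

Fix a profile and consistent metrics d₁, …, d_m, all positive on distinct points. Let M_k be optimal for d_k, and put

D = Σ_k d_k,  W = Σ_k OPT(d_k).

Our goal is to bound OPT(D) by a constant times W. Let Λ ≥ 4 be a large constant to be chosen at the end, and put ε = 1/(40000Λ).

### Sites

For an item x put h_k(x) = d_k(f(x),x) and H(x) = Σ_k h_k(x).

Examine the items in order of increasing H. If an earlier *site* lies within D-distance H(x)/ε of x, let π(x) be such a site. Otherwise make x a site and put π(x) = x. Distinct sites x, y then satisfy

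H(x) ≤ εD(x,y).  (5)

For an agent a with favorite item b, put π(a) = π(b).

The sum of H over the items is at most W. So is the sum of D(a,b) over the agents a and their favorites b, and H(b) ≤ D(a,b). Summing over all agents and items v, we get

Σ_v D(v,πv) ≤ (1+2/ε)W,  Σ_v H(πv) ≤ 2W.  (6)

From now on each v is placed at πv, and costs are measured between sites. With this convention put

P_k = d_k(M_k) + Σ_v h_k(πv).

By (6), Σ_k P_k ≲ ΛW. We may assume that there are at least two sites, since otherwise (6) already achieves our goal.

Give site x the ranking ≼_x of the sites supplied by f(x). By (5), x comes first in it. All sets of sites below have at least two elements, and xz denotes {x,z}. For a metric, its value on a set means the diameter. Define

α_k(A) = d_k(A) + max_{x∈A} h_k(x).

By (5), D(x,z) ≤ Σ_k α_k(xz) ≤ 2D(x,z).

An ordered pair p = (x,z) of distinct sites *covers* A if u ≼_x z for all u ∈ A. Put

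η(p) = ΛH(x)/D(x,z) ≤ 1/40000.

If p covers A, every point of A is within d_k-distance d_k(p)+h_k(x) of the agent f(x). Since every item names its nearest agent, the same quantity bounds h_k on A. Therefore

d_k(A) ≤ 2d_k(p) + 2h_k(x),

D(A) ≤ 2(1+η(p)/Λ) D(p),  (7)

α_k(A) ≤ 3α_k(p).

### Chains

A *cluster* is a set of sites that is an initial segment of the ranking of each of its members. The set of all sites is a cluster, and intersecting clusters are nested. The cluster *of* a pair is the smallest one containing it.

A *chain* in a cluster Y is a sequence p₀, …, p_r of ordered pairs in Y such that p₀ covers Y and each p_j covers p_{j−1}. All its pairs have cluster Y.

Conversely, every pair with cluster Y ends some chain in Y. To see this, write x ∼ z, for x,z ∈ Y, if x = z or (x,z) ends no such chain. This relation is symmetric, because (z,x) covers xz. It is transitive, because one of (y,x) and (y,z) covers xz. Each class is an initial segment of its members' rankings and is a proper subset of Y. So a pair that ends no chain lies in a smaller cluster.

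Give a chain in Y the values

q₀ = Ω^{|Y|},  q_j = q_{j−1} / (2(1+η(p_j))).

Let q(p) be the largest final value of a chain ending at p. Let q(A) be the maximum of q(p) over the ordered pairs in A.

As Ω → ∞, the ratio q(p′)/q(p) tends to infinity whenever the cluster of p′ strictly contains that of p. We take Ω sufficiently large in terms of Λ and the given metrics. Then

q(A) ≤ 2(1+η(p)) q(p)  whenever p covers A.  (8)

Indeed, for a pair of A with the same cluster as p we extend its best chain by p. For a pair with a smaller cluster we use the size of Ω.

We need Frink's lemma [8]: if a symmetric function r ≥ 0 vanishes on the diagonal and satisfies r(x,z) ≤ 2 max(r(x,y), r(y,z)), then r(x₀,x_j) ≤ 4Σ_{i=1}^{j} r(x_{i−1},x_i) for every sequence x₀, …, x_j. By (8) it applies to r = √q.

**Lemma 3:** Fix a pair (y,w) with cluster Y. For z ∈ Y with w ≼_y z, write

q(z) = q(yz),  u_k(z) = α_k(yz)/q(z),  σ(z) = D(y,z)/q(z).

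There are numbers E_k(z), with 0 ≤ E_k(z) ≤ E_k(w) and Σ_k E_k(z) ≲ σ(z)/Λ, such that whenever w ≼_y z ≼_y z′ in Y,

(i) u_k(z′) ≲ u_k(z) + E_k(z), and

(ii) α_k(yz′) ≲ (q(z′)/q(z))² α_k(yz).

**Proof:** Take a best chain p₀, …, p_r = (y,w). Its prefixes are also best, so q_j = q(p_j). Let x_j be the first entry of p_j.

Let i(z) be the least i such that (y,z) covers every p_j with j ≥ i. There is a site v, covered by p_{i(z)}, with z ≼_y v. If i(z) = 0 take v = z, and otherwise take a suitable entry of p_{i(z)−1}.

Write i = i(z). We first show that q(z) ≈ q_i. The lower bound follows from (8). For the upper bound, consider the sequence y = x_r, x_{r−1}, …, x_i, v. Its successive steps are covered by p_r, …, p_i. By (8) and Frink's lemma,

√q(yv) ≲ Σ_{j≥i} √q_j ≲ √q_i.

Since (y,v) covers yz, it follows that q(z) ≲ q_i.

Define E_k(z) = Σ_{j≤i} h_k(x_j)/q_j. Put η_j = η(p_j) and σ_j = D(p_j)/q_j. By (7), σ_j ≥ (1+η_j/2)σ_{j−1}, so η_jσ_j ≤ 3(σ_j−σ_{j−1}). Hence

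Σ_k E_k(z) = Λ^{−1} Σ_{j≤i} η_jσ_j ≤ 4σ_i/Λ ≲ σ(z)/Λ.

Now let i′ = i(z′) ≤ i, and let v′ be the site v belonging to z′. Following the sequence y, x_i, …, x_{i′}, v′ and using (7), we get

α_k(yz′) ≲ d_k(y,v′) + h_k(y) ≲ α_k(yz) + Σ_{j=i′}^{i} (d_k(p_j) + h_k(x_j)).  (9)

Also by (7),

d_k(p_{j−1})/q_{j−1} ≤ (d_k(p_j) + h_k(x_j))/q_j.

So the j-th term of the sum in (9) is ≲ q_j(u_k(z)+E_k(z)). The q_j sum to at most 2q_{i′} ≈ q(z′), which proves (i).

The j-th term is also at most α_k(p_j) ≤ 3^{i−j+1}α_k(yz). Since 2^{i−i′} ≤ q_{i′}/q_i, this proves (ii). QED Lemma 3

Summing (i) over k gives σ(z′) ≲ σ(z). Note also that (ii) holds for all sites with y ≠ z ≼_y z′. Take w = z if z′ lies in the cluster of yz, and use the size of Ω otherwise.

### Splitting a Walk

The factors 1+η made Lemma 3 possible, but they can accumulate, so that q need not be comparable to a metric. We show that the geometric mean

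g(A) = √(q(A)D(A))

is comparable to one.

A *walk* is a sequence v₀, …, v_r of sites, with r ≥ 1 and consecutive sites distinct. Its edges are distinguished by position. Set functions are applied to its set of sites.

Let z_i be the site of the walk that v_i ranks last. Position i *looks right* if z_i occurs at a later position, and *looks left* otherwise. Position 0 looks right and position r looks left. The *pivot* is the first edge v_iv_{i+1} such that i looks right and i+1 looks left.

If the pivot is the first or last edge, then in one of its orientations it covers the walk. We then call the walk a *leaf*, and the pivot its *owner*.

Otherwise we *split* the walk into the children v₀…v_{i+1} and v_i…v_r. Each child I contains a pair p(I) that covers its parent I⁺, namely (v_{i+1},z_{i+1}) or (v_i,z_i). The first entry x(I) of this pair is an end of the pivot. Put η(I) = η(p(I)). By (7) and (8),

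D(I⁺) ≤ 2e^{η(I)}D(I),  q(I⁺) ≤ 2e^{η(I)}q(I),  d_k(I⁺) ≤ 2d_k(I) + 2h_k(x(I)).  (10)

Repeated splitting produces a finite binary tree. Once an edge has been the pivot of a split, it is an end edge of every descendant containing it. Thus an edge is the pivot of at most one split, and it owns at most two leaves.

Call a branch I₀, I₁, … from the root to a leaf *regular* if 2^j g(I_j) ≥ g(I₀)/2 for every j.

**Lemma 4:** For every walk, a branch chosen by fair coin flips is regular with probability at least 1/2.

**Proof:** Divide the branch into stages. A stage *fails* as soon as the sum of η over the nodes entered during it reaches 1/20. Otherwise it *succeeds* as soon as 2^jD(I_j) has doubled. A leaf may cut the last stage short.

Consider a stage starting at a node of diameter D₀, and count depths from that node. The sum of η in the stage is at most 1/10. Hence every node I of depth j that the stage can reach satisfies

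D₀/2 ≤ 2^jD(I) ≤ 4D₀.

In particular, the diameters of the nodes at which it can end sum to at most 4D₀. Every pivot at which it can split is an end edge of one of these nodes. So these pivots have total D-length at most 8D₀.

For a node I of depth j ≥ 1 we have D(p(I)) ≥ D(I⁺)/3 ≥ 2^{−j}D₀/3. By (5),

2^{−j}η(I) ≤ 3Λε·D(pivot of I⁺)/D₀.

The expected sum of η in the stage is therefore at most 48Λε. Given the past, the stage fails with probability at most 960Λε < 1/36.

It follows that, except with probability Σ_{t≥1} 2^t 6^{−t} = 1/2, at most half of the first t stages fail, for every t.

Finally consider 4^j q(I_j)D(I_j). By (10), a successful stage multiplies it by at least 2e^{−0.1}. Any stage, or initial part of one, multiplies it by at least e^{−0.2}. On the event just described it never falls below e^{−0.2} times its initial value. QED Lemma 4

If e owns the leaf L, then g(L) ≲ g(e). Summing over the regular branches of any walk J gives g(J) ≲ Σ_{e∈J} g(e).

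Let ρ be the shortest path metric on the sites with edge lengths g. We have just shown that ρ ≈ g on pairs. Every set is covered by one of its pairs, so ρ(A) ≈ g(A) for all A. We record three consequences:

ρ(A) ≲ ρ(p)  if p covers A;  (11)

2^jρ(I_j) ≳ ρ(I₀)  on a regular branch;  (12)

α_k(A′) ≲ (ρ(A′)/ρ(A))⁴ α_k(A)  if A ⊆ A′.  (13)

For (13), fix y ∈ A and let z and z′ be the sites of A and A′ that y ranks last. Then use Lemma 3(ii) together with D(y,z) ≲ D(y,z′).

## MATCHING FROM RANKINGS

Match as many agents and items as possible at common sites. Match the remaining ones by Theorem 1, applied to ρ. Call the result M. Edges with both ends at one site cost nothing and are omitted from all sums.

To analyze M we replace α_k by a concave majorant. Put

S_k(A) = max_{A′⊇A} α_k(A′)/ρ(A′),  φ_k(A) = ρ(A)S_k(A) ≥ α_k(A).

The function

φ_k(x,t) = max_{A∋x} α_k(A) min(1, t/ρ(A))

is a gauge; property (3) follows by adding y to A. For x ∈ A, taking unions with A shows that

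φ_k(A) ≤ φ_k(x,ρ(A)) ≤ 2φ_k(A).

Consequently, A ⊆ A′ implies both S_k(A) ≥ S_k(A′) and φ_k(A) ≤ 2φ_k(A′).

Write φ_k(N) for the sum of φ_k over the edges of N. By Theorem 1,

φ_k(M) ≲ φ_k(N)  (14)

for every matching N of the remaining agents and items.

### Where Concavity Fails

The matching M_k need not be cheap for φ_k, since φ_k can be far larger than α_k. We measure this failure above a pair e by

β_k(e) = ρ(e)·max{S_k(A) : A ⊇ e, φ_k(A) > √Λ·α_k(A)},

where the maximum of the empty set is 0.

**Lemma 5:** For every pair e of sites, Σ_k β_k(e) ≲ Λ^{−1/2}D(e).

**Proof:** Let e = yw have cluster Y, and use the notation of Lemma 3. If β_k(e) > 0, there are sets e ⊆ A ⊆ A′ with

β_k(e) = ρ(e)α_k(A′)/ρ(A′),  √Λ·α_k(A)/ρ(A) < α_k(A′)/ρ(A′).

The contribution of those k for which A′ is not contained in Y tends to zero as Ω → ∞. We may therefore ignore them.

For the other k, let z_k and z′_k be the sites of A and A′ that y ranks last. Since ρ(y,z) ≈ q(z)√σ(z), we have

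β_k(e) ≈ D(e)·u_k(z′_k)/√(σ(w)σ(z′_k)),  (15)

u_k(z_k) ≲ u_k(z′_k)·√(σ(w)/(Λσ(z′_k))).  (16)

In (16) we also used σ(z_k) ≲ σ(w).

First take those k with σ(z′_k) ≥ Cσ(w)/Λ, where C is a sufficiently large absolute constant. By (16), the term u_k(z_k) in Lemma 3(i) can be absorbed into the left side. Thus u_k(z′_k) ≲ E_k(w). Since Σ_k E_k(w) ≲ σ(w)/Λ, these k contribute ≲ Λ^{−1/2}D(e) by (15).

Group the remaining k according to the power of two t for which t ≤ σ(z′_k) < 2t. In one group, let z be the earliest of the z′_k in the ranking of y. By Lemma 3(i),

Σ_{k in the group} u_k(z′_k) ≲ Σ_k (u_k(z)+E_k(z)) ≲ σ(z) ≲ t.

By (15) the group contributes ≲ D(e)√(t/σ(w)). Summing over t < Cσ(w)/Λ completes the proof. QED Lemma 5

### The Repair

Lemma 5 controls a sum over k at a common edge. We can apply it to M, but not to the different matchings M_k. We therefore build a competitor for (14) that follows M_k where φ_k is comparable to α_k, and follows M elsewhere.

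**Lemma 6:** If Λ exceeds a suitable absolute constant, then for each k there is a matching N of the remaining agents and items with

φ_k(N) ≲ ΛP_k + β_k(M) + Λ^{−1/10}φ_k(M).

**Proof:** We drop the subscript from α, β, φ and S.

Traverse each alternating cycle of M and M_k so that M-edges go from agent to item. Omitting edges within a site leaves a closed walk, or nothing. Form the splitting tree of each such walk and extend it as follows. A leaf with at least two edges receives one child, obtained by deleting its owner, and splitting resumes from that child. We continue to call it a leaf.

In the resulting forest, the nodes containing an edge e form a line of descent that forks at most once, namely when e is the pivot of a split. Each line ends at a leaf owned by e.

Along a line of descent S is nondecreasing. The *level* of I is ⌊lg S(I)⌋. Call I *low* if φ(I) > Λα(I). Give I the label χ(I) = 0 if I, or an ancestor of the same level, is low. Otherwise put χ(I) = 1. Then

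χ(I) = 1 implies φ(I) ≤ Λα(I);

χ(I) = 0 implies S(I)ρ(e) ≤ 2β(e) for every edge e of I.  (17)

A *switch* is a node, other than a root, whose label differs from that of its parent. A line of descent has at most two switches of each level. Hence, for any set of switches on one line, the sum of their values of S is at most eight times the largest value.

If e owns the leaf L, then α(L) ≈ α(e) and ρ(L) ≈ ρ(e), by (7) and (11). It follows that φ(L) ≈ φ(e), and (17) gives

φ(e) ≲ Λα(e) if χ(L) = 1,  φ(e) ≲ β(e) if χ(L) = 0.  (18)

Note also that Σ_{e∈M_k} α(e) ≤ P_k. The lemma follows from three claims.

*Claim 1:* There is an N with φ(N) ≲ ΛP_k + β(M) + Σ_{switches J} φ(J).

*Proof:* Regard M as a flow from agents to items. For a node J, let J° be the circulation that follows J and returns directly from its last site to its first. Consider the integral flow

F = M − Σ_J (χ(J) − χ(J⁺)) J°,

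where χ(J⁺) = 0 if J is a root. Roots are closed walks and need no return edge. The return edge of a switch J costs at most 2φ(J).

Along the line of descent of a walk edge e, the label differences telescope. The sum is χ(L) if there is no fork, and χ(L)+χ(L′)−χ(I) if there is a fork at I. Here L and L′ are the leaves owned by e.

Thus the sum is χ(L) unless e is an end edge of a switch J. In that exceptional case the coefficient of e in F is bounded, and its cost is ≲ φ(J). In all other cases an M-edge remains in F only if χ(L) = 0, and an M_k-edge only if χ(L) = 1. These costs are covered by (18).

Finally, decompose F into cycles and unit paths from the remaining agents to the remaining items. Match the two ends of each path I. This costs at most 2φ(I), and

φ(I) ≤ Σ_{e∈I} ρ(e)S(I) ≤ Σ_{e∈I} φ(e).

QED Claim 1

*Claim 2:* The sum of φ(J) over the switches that are children of leaves is ≲ ΛP_k + β(M) + Λ^{−1/10}φ(M).

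*Proof:* Let J be such a switch, with parent L owned by e. We charge J to e, so each edge is charged at most twice.

Suppose e ∈ M_k. One of J and L has label 1, so φ(J) ≲ Λα(L) ≲ Λα(e).

Suppose e ∈ M and χ(L) = 0. Then φ(J) ≲ φ(L) ≲ β(e).

There remains the case e ∈ M and χ(L) = 1. Here J itself must be low. Let A ⊇ J attain S(J). Then α(A) > Λα(J), so (13) gives ρ(A)/ρ(J) ≳ Λ^{1/4}.

If ρ(L) ≥ Λ^{1/10}ρ(J), then using A∪L in the definition of S(L) gives

φ(L) ≥ ½ φ(J)·min(ρ(A), ρ(L))/ρ(J) ≳ Λ^{1/10}φ(J).

Hence φ(J) ≲ Λ^{−1/10}φ(e).

Otherwise (13) gives α(L) ≲ Λ^{2/5}α(J) ≲ Λ^{−3/5}φ(L). For large Λ, the set L then qualifies in the definition of β(e). So φ(J) ≲ φ(L) ≲ β(e). QED Claim 2

*Claim 3:* The sum of φ(J) over the switches produced by splits is ≲ ΛP_k + β(M).

*Proof:* Such a J contains a pair covering J⁺. Thus α(J) ≈ α(J⁺) and ρ(J) ≈ ρ(J⁺), and hence S(J) ≈ S(J⁺). The two nodes have different labels, so (17) yields both

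φ(J) ≲ Λα(J)  and  S(J)ρ(e) ≲ β(e) for every edge e of J.  (19)

Apply Lemma 4 to the splitting tree of J. Charge 2^{1−j}φ(J) to each leaf that ends a regular branch of length j. These charges total at least φ(J).

Fix a leaf L with owner e. Suppose first that e ∈ M. By (12), the charge from J is ≲ S(J)ρ(e). The sum of these quantities is at most eight times the largest, which is ≲ β(e) by (19).

Now suppose that e ∈ M_k. Let j(I) be the number of steps from I down to L, and let J₁ be the lowest switch that charges L. Any other J that charges L does so along a regular branch through J₁. By (12), its charge is ≲ 2^{−j(J₁)}S(J)ρ(J₁). Summing over J and using (19), the total charge to L is

≲ 2^{−j(J₁)}φ(J₁) ≲ Λ·2^{−j(J₁)}α(J₁).

Since h_k(y) ≤ d_k(x,y)+h_k(x) for all sites x and y, we have α(J₁) ≤ 2d_k(J₁)+α(e). Iterating the last inequality of (10) now bounds the total charge by a constant times

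Λ( α(e) + Σ_I 2^{−j(I)} h_k(x(I)) ).

Here I runs over the nodes after J₁ on the branch to L.

For a fixed I, the weights 2^{−j(I)} sum to at most 1 over the leaves L. Each edge is the pivot of at most one split, and each agent or item lies on at most two walk edges. Therefore

Σ_I h_k(x(I)) ≤ 2Σ_v h_k(πv) ≤ 2P_k.

Summing over the leaves proves the claim. QED Claim 3

QED Lemma 6

### The Lottery

**Theorem 2:** There is an absolute constant K with the following property. Suppose that n agents rank n items and each item names an agent. Then there is a lottery over perfect matchings, depending only on these reports, such that

E d(M) ≤ K·OPT(d)

for every consistent pseudometric d.

**Proof:** First take d₁, …, d_m and M as above, and put Φ = Σ_k φ_k(M). Then Φ ≥ D(M). By (14) and Lemmas 5 and 6,

Φ ≲ Λ Σ_k P_k + Λ^{−1/2}D(M) + Λ^{−1/10}Φ ≲ Λ²W + Λ^{−1/10}Φ.

The implied constant does not depend on Λ. Fix Λ so large that the last term can be absorbed. Then D(M) ≲ Λ²W. Returning the agents and items from their sites adds ≲ ΛW, by (6). So for an absolute constant K,

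OPT(d₁+…+d_m) ≤ K·(OPT(d₁)+…+OPT(d_m)).  (20)

Now take any finite family of positive consistent metrics, each scaled to have optimum 1. Positive multiples of consistent metrics are consistent. By (20), every convex combination of the family therefore has a matching of cost at most K. By the minimax theorem, one lottery has expected cost at most K for every member of the family.

The lotteries form a compact set, and each metric imposes a closed condition on it. Hence one lottery works for all positive consistent metrics.

Finally, adding t > 0 to all distances between distinct points turns a consistent pseudometric into a positive consistent metric. Letting t → 0 completes the proof. QED Theorem 2

The constant cannot be less than 3, even if both sides give complete rankings. Place agents at 0, 2, …, 2n−2 and items at 1, 3, …, 2n−1 on a line. Call the pairs {2i−1, 2i} *inner*, and break ties in their favor. The line metric is consistent and has optimum n. The pseudometric that is 0 on inner pairs and 1 on all other pairs is also consistent, and has optimum 1.

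A matching of cost j in the second of these uses n−j inner pairs. By parity, it crosses each of those unit segments at least twice, and each of the n segments [2i, 2i+1] at least once. Its cost on the line is thus at least 3n−2j. A ratio K must satisfy Kn ≥ 3n−2K, that is, K ≥ 3n/(n+2).

## SUMMARY

Table 1 compares Theorem 2 with the earlier bounds discussed above.

| Information | Space | Rule | Worst case ratio |
|---|---|---|---|
| Agents' rankings | any metric | every rule, even randomized | Ω(log n) [1] |
| Agents' rankings | any metric | rule of [5] | sublinear |
| Agents' rankings | line | deterministic | 3 [7] |
| Agents' rankings and item positions | any metric | deterministic | 3 [2] |
| Both sides' rankings | any metric | greedy | Θ(n^{lg(3/2)}) [10], [6] |
| **Agents' rankings and items' first choices** | **any metric** | **randomized** | **O(1) (Theorem 2)** |

*Table 1. Matching n agents to n items from ordinal reports.*

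The consistent pseudometrics form a polyhedral cone, so the best lottery is the solution of a finite, but very large, linear program. We leave open whether a constant ratio can be obtained from these reports in polynomial time, or by a deterministic rule. We have made no attempt to estimate K.
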